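\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]

\newcommand{\rec}{\mathit{rec}}
\newcommand{\val}{\mathit{val}}
\newcommand{\stamp}{\mathit{stamp}}
\newcommand{\low}{\mathit{low}}
\newcommand{\now}{\mathit{now}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal Byzantine-resilient Randomized Gathering of Semi-synchronous Oblivious Robots with Rigid Moves\\ on the Line and in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Gathering} asks the correct robots of a network to meet at one point and to stay there. \emph{Convergence} only asks them to approach a common limit. Under a fair scheduler, one Byzantine robot is enough to defeat every deterministic gathering algorithm. We determine how many Byzantine robots a randomized algorithm can tolerate.

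We consider $n$ anonymous oblivious robots on the line or in the plane, in the semi-synchronous (ATOM) model with rigid moves and exact observation of positions and multiplicities. The adversary sees all past random choices, schedules the robots subject only to fairness, and picks their coordinate systems at each activation. For $n\ge2$ and $f\ge1$, we prove that gathering with probability one, from every initial configuration and despite $f$ Byzantine robots, is possible \emph{if and only if $n\ge 4f+2$}. For $n\ge3$ and $(n,f)\ne(4,1)$, we prove that convergence is possible if and only if $n\ge3f+1$, even without multiplicity detection.

The algorithms store data in the shapes of the triangles formed by the robots. They use infinite precision, so the results concern solvability in the model and not efficiency.
\end{abstract}

\section{Introduction}

A swarm of robots with no memory, no identifiers and no common frame of reference has only one way to agree on something: its members must meet. Gathering is therefore the counterpart of consensus in robot networks. Bouzid, Potop-Butucaru and Tixeuil~\cite{BPT} observed that convergence is likewise the counterpart of approximate agreement, and used this connection to study Byzantine faults.

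In asynchronous message-passing systems there are two classical ways around the impossibility of consensus. One may settle for approximate agreement, or one may flip coins. Both lead to the resilience bound $n>3f$~\cite{AAD,Bracha}. For oblivious robots the first way has been explored in some depth. This paper follows the second, and shows that the two bounds then separate. The reason is specific to robots. Their positions are their only memory, and gathering erases it.

\paragraph{Related works}
The ATOM model is due to Suzuki and Yamashita~\cite{SY}. Agmon and Peleg~\cite{AP} solve Byzantine gathering in the plane for $n\ge3f+1$ under the fully synchronous scheduler. Izumi, Bouzid, Tixeuil and Wada~\cite{IBTW} show that a single Byzantine robot prevents deterministic gathering under a fair scheduler. This holds even with rigid moves, persistent memory and an $(n-1)$-bounded centralized scheduler. Further impossibility results are due to D\'efago, Potop-Butucaru and Raipin-Parv\'edy~\cite{DPR}.

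The closest positive results restrict the scheduler. Cl\'ement \emph{et al.}~\cite{CDPM} study randomized Byzantine gathering when the scheduler is itself probabilistic. Frei, Sudo and Wada~\cite{FSW} give a deterministic algorithm for $n\ge4f^2$ under the round-robin scheduler, with the same assumptions on moves and observations as ours. They also refute an earlier claim that moving to the point of largest multiplicity tolerates one fault under a fair centralized scheduler. We know of no previous gathering algorithm for these robots that tolerates a Byzantine fault under an adversarial fair scheduler.

Convergence on the line is understood for deterministic \emph{cautious} algorithms, which never leave the range of the correct robots. With interruptible moves, the thresholds are $2f+1$ for the fully synchronous scheduler and $3f+1$ for bounded schedulers~\cite{BPT}, and $5f+1$ for the fair scheduler~\cite{BPTasync}. Cautious algorithms also need multiplicity detection~\cite{BPT}. Auger \emph{et al.}~\cite{ABCTU} certify versions of the first two lower bounds in Coq. Non-cautious algorithms and spaces of higher dimension are two of the open questions of~\cite{BPT}.

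\paragraph{Our contributions}
All results hold on the line and in the plane, in the ATOM model with rigid moves, exact observations and a fair adaptive adversary. Robots know the bound $f\ge1$.
\begin{enumerate}
\item We give a randomized algorithm that uses exact multiplicities and gathers the correct robots with probability one, from any configuration, whenever $n\ge4f+2$.
\item We prove that no randomized algorithm does so for $2\le n\le4f+1$. The case $n=4f+1$ uses the power of the adversary to change a robot's coordinate system between activations.
\item For $n\ge3$ and $(n,f)\neq(4,1)$, we prove that randomized convergence is possible exactly when $n\ge3f+1$. The algorithm is not cautious and does not use multiplicities.
\end{enumerate}

Both algorithms rest on a way of attaching a message to every triple of points, so that a robot can rewrite all the triples that contain it in one move. This works under simultaneous moves and in symmetric configurations, and Byzantine robots cannot alter a triple of correct robots. Reading a message involves infinitely many digits. The model permits this, since an algorithm is an arbitrary function of the snapshot, but our algorithms are not finite computations and we give no time bounds.

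Encoding data in positions is a known idea for fault-free robots~\cite{SY,DDPS,DFSV}. We also borrow the rule ``adopt a clear majority, otherwise flip a coin'' from Ben-Or~\cite{BenOr}, and the scheduler-luck analysis from Dolev, Israeli and Moran~\cite{DIM}. The convergence algorithm uses Bracha's echo thresholds~\cite{Bracha} to reach stabilizing consensus in the sense of Angluin, Fischer and Jiang~\cite{AFJ}. Its lower bound adapts the covering argument of Fischer, Lynch and Merritt~\cite{FLM}.

\paragraph{Outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:writing} shows how to write messages with positions. Sections~\ref{sec:gathering} and~\ref{sec:convergence} present the two algorithms, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:model}

\subsection{System model}

The network consists of $n$ robots, which are points of $\R^d$ with $d\in\{1,2\}$. Several robots may share a point. At most $f$ robots are \emph{Byzantine}, where $f\ge1$, and the others are \emph{correct}. The initial positions are arbitrary. Throughout, we write
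\[ q=n-f,\qquad h=n-2f .\]

Time proceeds in rounds. In each round the adversary places the Byzantine robots wherever it likes and activates some correct robots. Each activated robot executes one cycle.
\begin{itemize}
\item \emph{Observation.} It obtains the \emph{snapshot}, that is, the multiset of all $n$ positions, in a coordinate system centered at itself. The adversary chooses the unit, the orientation and the handedness of this system. Robots activated together observe the same configuration.
\item \emph{Computation.} It samples a destination with private randomness. An \emph{algorithm} is a measurable map from local snapshots to probability distributions on $\R^d$. It is common to all robots and may depend on $n$ and $f$. Nothing is remembered from earlier cycles.
\item \emph{Motion.} It reaches the destination: moves are \emph{rigid}.
\end{itemize}
The adversary knows the algorithm and the whole past, but not the random choices of the current round. It must be \emph{fair}: almost surely, every correct robot is activated infinitely often.

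\subsection{The Byzantine gathering and convergence problems}

\begin{definition}[Byzantine Gathering]
An algorithm solves gathering if, for every initial configuration and every fair adversary, almost surely there is a time after which all correct robots are at the same point and never move.
\end{definition}

\begin{definition}[Byzantine Convergence]
An algorithm solves convergence if, for every initial configuration and every fair adversary, almost surely the positions of the correct robots tend to a common limit.
\end{definition}

\section{Lower bounds for randomized algorithms}
\label{sec:lower}

We first show that a gathering algorithm must freeze large groups of robots.

\begin{lem}
\label{lem:freeze}
In any algorithm that solves gathering, a robot that sees at least $q$ robots at its own position stays there with probability one. If $q\ge4$, the same holds for $q-1$ robots.
\end{lem}

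\begin{proof}
Let $V$ be a local snapshot in which the robot leaves with positive probability.

Suppose that $V$ has at least $q$ robots at the origin. The adversary activates the $q$ correct robots in turn. Whenever they are all together at the end of a pass, it reproduces $V$ with the Byzantine robots and activates one correct robot until that robot leaves. The correct robots never come to rest at a common point.

Suppose now that $V$ has exactly $q-1$ robots at the origin and that $q\ge4$. The adversary starts from distinct positions and activates the correct robots in turn, one at a time. It interrupts this schedule whenever $q-1$ of them share a point $c$. It then gives a robot at $c$ a coordinate system in which the remaining correct robot lies on a point of $V$. It completes $V$ with the Byzantine robots, and activates the robot until it leaves. Every point now holds at most $\max(q-2,2)=q-2$ correct robots, and the schedule resumes. The correct robots never all meet.
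\end{proof}

\begin{lem}
\label{lem:lbgather}
No randomized algorithm solves gathering if $2\le n\le4f+1$.
\end{lem}

\begin{proof}
If $n\le3$, take $f=1$ and put two correct robots at distinct points. For $n=3$, let the Byzantine robot join whichever of them is activated. By Lemma~\ref{lem:freeze}, neither ever moves.

If $n\ge4$, replace $f$ by $\min(f,\lfloor (n-2)/2\rfloor)$, so that $2f+2\le n\le4f+1$. Let $\theta=\min(q,3f)$. Either $\theta=q$, or $\theta=q-1$ and $q\geq 4$. So a robot that sees at least $\theta$ robots at its position stays. Since $2\le\theta-f\le2f$, we can write $\theta-f=\alpha+\beta$ with $1\le\alpha,\beta\le f$. Put $\alpha$ correct robots at a point $A$ and $\beta$ at another point $B$. Let $X$ be the set of the other correct robots.

The adversary places $\alpha$ Byzantine robots at $B$ and $f-\alpha$ at $A$, and activates only the robots of $X$, in turn. These see $\theta-f$ immobile robots at $B$ and $f$ immobile robots at $A$.

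Consider a second execution, in which the $\theta-f$ robots at $B$ are correct and the $f$ robots at $A$ are Byzantine. The latter visit $B$ during the rounds in which the former are activated. This execution is fair, and the $\theta-f$ robots never move. So almost surely all of $X$ is eventually at $B$. The robots of $X$ cannot tell the two executions apart, so the same happens in the first one.

At that time the adversary sends all Byzantine robots to $B$, which then holds $n-\alpha\ge q$ robots. It activates the correct robots at $B$, and they stay. It then exchanges the roles of $A$ and $B$, and repeats this forever. The execution is fair, and both points always hold correct robots.
\end{proof}

\begin{lem}
\label{lem:lbconv}
No randomized algorithm solves convergence if $3\le n\le3f$.
\end{lem}

\begin{proof}
Write $n=n_0+n_1+n_2$ with $1\le n_i\le f$, and fix a unit vector $e$. For each $k\in\mathbb Z$, start a group $X_k$ of $n_{k\bmod3}$ robots at $ke$. Activate the odd groups in odd rounds and the even groups in even rounds. Show each robot of $X_k$ only the robots of $X_{k-1}\cup X_k\cup X_{k+1}$, with the standard unit and axes.

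For each $k$, the groups $X_k$ and $X_{k+1}$ behave as the correct robots of a fair execution, in which the Byzantine robots alternately imitate $X_{k-1}$ and $X_{k+2}$. Hence almost surely all groups converge to one random point $c$. The construction is invariant under translation by $3e$, so $c$ and $c+3e$ have the same law. No probability distribution has this property.
\end{proof}

\section{Writing messages with positions}
\label{sec:writing}

A \emph{message} is a pair $(k,V)$, where $k\ge0$ is an integer and $V\subset\R^d$ is finite. Similarities act on messages through $V$. An ordered triple $(a,b,c)$ of distinct points is \emph{proper} if $d=1$ or if the points are not collinear. Its shape is determined by
\[ \rho=\frac{|a-b|^2}{|a-c|^2},\qquad \rho'=\frac{|b-c|^2}{|a-c|^2}. \]
Let $N_1=2$ and $N_{j+1}=N_j^{N_j^6}$. The $j$-th \emph{cell} and the $j$-th \emph{phase} of the triple are
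\[ \gamma_j=\lfloor N_j\rho\rfloor+N_j^2\lfloor N_j\rho'\rfloor,\qquad \varphi_j=N_j^{2(\gamma_j+1)}\rho . \]
For $i\ge0$, let $w_i$ be the limit of $\tan\varphi_j$ as $j$ runs through the odd multiples of $2^i$. A proper triple \emph{carries} the message $(k,V)$ if these limits exist, $w_0=k$, $w_1=|V|$, and
\[ V=\{a+w_{2i}(b-a)+w_{2i+1}(c-a):1\le i\le |V|\}. \]
A triple carries at most one message, and this relation commutes with similarities. So all robots read the same message. The cells ensure that triples of different shapes use different digits.

Let $Z\subset\R^d$ be finite and nonempty, and let $S$ be a finite set of labels, which stand for robots about to move. A \emph{pattern} is an ordered triple over $Z\sqcup S$ with at least one entry in $S$ and no repeated entry from $Z$.

\begin{lem}
\label{lem:write}
Let $G$ be a finite group of isometries that preserves $Z$ and acts on $S$. Let $M$ assign a message to each pattern, with $M(gt)=gM(t)$ for $g\in G$. Then there are atomless probability measures $\mu_s$ $(s\in S)$ of full support on $\R^d$, with $\mu_{gs}=g\mu_s$, that have the following property. If the labels of a pattern $t$ are replaced by independent samples of their measures, then almost surely the resulting triple carries $M(t)$.
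\end{lem}

\begin{proof}
Enumerate as $(s_r,B_r)_{r\ge1}$ the pairs made of a label and an open ball with rational center and radius. Inside each $B_r$ we build a binary tree of nested closed balls. The construction runs in stages $j$, starting from a sufficiently large one. We write $N=N_j$, and $o(1)$ refers to $j\to\infty$.

Stage $j$ starts with balls of radius $\varepsilon_j=N^{-1/j}$. We take two copies of each ball produced by the previous stage. We also add a root inside the next unused $B_r$, provided $B_r$ lies in $[-j,j]^d$ and is large enough to contain one. There are at most $2^{j+1}$ balls, and every tree is eventually started.

\emph{Formal triples.} Give each ball $\beta$ a variable point $p_\beta$. A \emph{formal triple} is an ordered triple whose entries are distinct points of $Z$ or expressions $gp_\beta$ with distinct $\beta$. We require at least one expression, and $g=\mathrm{id}$ in the first one. Its pattern is obtained by replacing $gp_\beta$ with $gs_r$, where $\beta$ belongs to tree $r$. Its $\rho$ and $\rho'$ are rational functions of the variables, and $\rho$ is not constant.

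Distinct formal triples have distinct pairs of functions $(\rho,\rho')$. Indeed, suppose that two of them always have the same shape. Sending one variable to infinity shows that it occurs at the same place in both. So the triples share their first expression $p$. Let $b,c$ and $b',c'$ be their other entries. Then $|p-b|/|b-c|=|p-b'|/|b'-c'|$ identically. Setting $p=b$ gives $b=b'$, and in the same way $c=c'$.

\emph{Separating the triples.} Consider the following nonzero polynomials:
\begin{itemize}
\item for each formal triple, its squared side lengths, its signed area if $d=2$, and the numerator of one chosen nonzero partial derivative of $\rho$;
\item for each two formal triples, the numerator of the difference of their functions $\rho$, or of their functions $\rho'$ if the former difference is zero.
\end{itemize}
There are $2^{O(j)}$ of them. Up to renaming the variables, they come from a finite list that does not depend on $j$.

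For a fixed nonzero polynomial in $D$ variables, the subset of $[-j,j]^D$ where its modulus is below $\eta\le1$ has measure $O(j^D\eta^\kappa)$, for some $\kappa>0$. (In one variable, factor the polynomial. In general, apply induction to its leading coefficient.) Pick each $p_\beta$ uniformly within $\varepsilon_j/2$ of the center of $\beta$. The probability that one of our polynomials has modulus below $N^{-1/\sqrt j}$ is at most $2^{O(j)}N^{O(1/j)-\kappa/\sqrt j}<1$. Fix \emph{base points} for which this does not happen.

Let $\Omega$ be the box in which every coordinate is within $N^{-1/2}$ of its base value. On $\Omega$, our polynomials still have modulus at least $N^{-o(1)}$. Hence $\rho$, $\rho'$ and their first derivatives have modulus at most $N^{o(1)}$, and the chosen derivatives have modulus at least $N^{-o(1)}$. The shapes of two formal triples differ by at least $N^{-o(1)}$ at the base points, and vary by at most $N^{-1/2+o(1)}$ on $\Omega$. Therefore every cell $\gamma$ attained on $\Omega$ is attained by only one formal triple $T_\gamma$, and $\gamma<N^4$.

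\emph{Setting the phases.} Let $j$ be an odd multiple of $2^i$. For a formal triple $T$ with pattern $t$, let $w_i(T)$ be the value of $w_i$ that expresses $M(t)$ relative to $T$ at the base points. Here the point set of each $M(t)$ is ordered once and for all, and unused entries are zero. For $d=1$, the coefficient of $c-a$ is taken to be zero.

Go through the attained cells $\gamma$ in increasing order. For each one, shift the coordinate that corresponds to the chosen derivative of $T_\gamma$, until $N^{2(\gamma+1)}\rho(T_\gamma)$ is within $1/N$ of $\arctan w_i(T_\gamma)$ modulo $\pi$. A shift of at most $N^{-2(\gamma+1)+o(1)}$ suffices. The shifts sum to at most $N^{-2+o(1)}$, so we remain well inside $\Omega$. Together, all later shifts change the quantity just set by at most $N^{-2+o(1)}$.

Finally, replace each $\beta$ by the ball of radius $\varepsilon_{j+1}\le N^{-N^5}$ around the final $p_\beta$. The new ball lies in the old one, and the product of the new balls lies in $\Omega$. In particular the new balls are disjoint. For any choice of points in them, every formal triple $T$ is proper, and its $j$-th phase is within $o(1)$ of $\arctan w_i(T)$ modulo $\pi$.

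\emph{The measures.} The branches of tree $r$ define a continuous injection $\xi_r:\{0,1\}^{\mathbb N}\to B_r$. To sample $\mu_s$, pick $g\in G$ uniformly, pick $r$ with $s_r=g^{-1}s$ with probability proportional to $2^{-r}$, pick a branch $\omega$ uniformly, and output $g\xi_r(\omega)$. These measures are atomless, have full support, and satisfy $\mu_{gs}=g\mu_s$.

Independent samples almost surely use distinct branches. By equivariance, we may assume that the first sample in $t$ has $g=\mathrm{id}$. At every sufficiently late stage, the sampled triple is then an instance of a formal triple with pattern $t$. So it is proper. The base points converge to it, and thus the numbers $w_i(T)$ converge to those that express $M(t)$ relative to it. Hence it carries $M(t)$.
\end{proof}

\begin{note}
\label{note:common}
Robots that observe the same configuration, with at least two occupied points, can all use the same measures. Consider the similarities that send two occupied points to $0$ and to the first unit vector. Each robot selects one that makes the sorted snapshot lexicographically least, and applies Lemma~\ref{lem:write} in these coordinates. It takes for $G$ the symmetry group of the snapshot, which has at most $2n$ elements. Two selected similarities differ by an element of $G$, so they yield the same measures. Each choice in the proof can be taken as the first suitable one in a countable list, which makes the construction measurable.
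\end{note}

\section{Randomized gathering with $4f+2$ robots}
\label{sec:gathering}

In this section $n\ge4f+2$, that is, $h\ge2f+2$.

Each robot uses its triples to display a \emph{value}, which is a proposed meeting point, and a \emph{stamp}, which dates the proposal. A robot renews its stamp when all but $f$ robots are at least as recent as itself. It adopts the value that clearly leads among the recent robots. If there is none when it renews, it draws a value at random. It goes to the meeting point once all but $f$ robots have confirmed that point. A robot that has arrived can no longer choose its triples, so its position has to speak for it.

\paragraph{Records.}
Let $y,a,b$ be distinct points. If $(y,a,b)$ carries a message $(2\sigma+\phi,\{v\})$ with $\phi\in\{0,1\}$, then the record $\rec(y;a,b)$ has \emph{value} $v$, \emph{stamp} $\sigma$ and \emph{flag} $\phi$. Otherwise the record is \emph{blank}: it has value $y$, stamp $0$ and flag $0$.

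\paragraph{Values.}
A point is \emph{heavy} if it holds at least $h-1$ robots. A \emph{quorum} for an occupied point $y$ is a set $Q$ of $q-1$ robots, none of them at $y$. It \emph{vouches} for a point $v$ if
\begin{enumerate}
\item[(V1)] $\rec(y;a,b)$ has value $v$ for all distinct positions $a,b$ of $Q$, and
\item[(V2)] in case $v\ne y$, $\rec(v;y,a)$ has value $v$ for every position $a\ne v$ of $Q$.
\end{enumerate}
Consider the points for which some quorum for $y$ vouches. If exactly one of them is heavy, $\val(y)$ is that point. Failing this, if there is exactly one such point, $\val(y)$ is that point. In all other cases, and for unoccupied $y$, we set $\val(y)=y$.

The value of a robot is the $\val$ of its position. A heavy point $y$ has no quorum, since at most $2f+1<q-1$ robots are elsewhere. Hence $\val(y)=y$ for heavy $y$. A point is \emph{dominant} if it is the value of at least $h$ robots. As $2h>n$, at most one point is dominant.

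\paragraph{Candidates.}
By Lemma~\ref{lem:write} with the constant message $(0,\emptyset)$, there is an unoccupied point $\nu$ such that $\rec(\nu;a,b)$ is blank for all occupied $a\neq b$. Fix one in the coordinates of Note~\ref{note:common}, and call its images under $G$ the \emph{spare points}. Let $Z$ consist of the occupied points, their values and the spare points. Then $|Z|\le4n$. A \emph{candidate} is a point $v\in Z$ with $\val(v)=v$. Spare points are candidates.

\paragraph{Stamps.}
Let $\now$ be one more than the largest stamp of a record on points of $Z$. For $y\in Z$, set $\stamp(y)=\now$ if $y$ is dominant or $\val(y)$ is heavy. Otherwise set
\[ \stamp(y)=\min_{Q}\ \max\{\text{stamp of }\rec(y;a,b)\ :\ a,b\text{ positions of }Q,\ \rec(y;a,b)\text{ has value }\val(y)\}, \]
where $Q$ ranges over all sets of $q$ robots and $\max\emptyset=0$. The stamp of a robot is that of its position.

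A robot at $x$ is \emph{due} if at least $q$ robots have stamp at least $\stamp(x)$. A point $v$ is \emph{leading} if there is $\tau$ such that, among the robots of stamp at least $\tau$, at least $h-1$ have value $v$ and at most $f$ have another value. As $h-1>f$, at most one point is leading.

\paragraph{Writing.}
Let $S=Z\times\{0,\dots,\now\}$. The label $(v,\sigma)$ has value $v$ and stamp $\sigma$, and a point $y\in Z$ has value $\val(y)$ and stamp $\stamp(y)$. For a pattern $(y,a,b)$ in which $y$ has value $v$ and stamp $\sigma$, put
\[
M(y,a,b)=\begin{cases}
(2\sigma+1,\{v\})&\text{if }y\in S,\\
(0,\emptyset)&\text{if $y\in Z$ and $y$ is the value of $a$ or of $b$},\\
(2\sigma,\{v\})&\text{otherwise.}
\end{cases}
\]
This assignment commutes with the symmetries of the snapshot. To \emph{write} $(v,\sigma)$ is to move to a sample of the measure $\mu_{(v,\sigma)}$ given by Lemma~\ref{lem:write} and Note~\ref{note:common}. Thus a writer displays its own new state and copies the states of the others.

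\begin{algorithm}[ht]
\caption{Byzantine-tolerant gathering, for a robot at $x$}
\label{alg:gather}
\begin{algorithmic}
\STATE \textbf{Predicate}:
\STATE $\mathit{confirmed}$: the point $A=\val(x)$ is dominant, $A\ne x$, and at least $q$ robots are at $x$, at $A$, or at a point $y$ such that $\rec(y;x,A)$ has value $A$ and flag $1$.
\STATE
\STATE \textbf{Actions}:
\IF{at least $q$ robots have value $x$}
\STATE \emph{stay}
\ELSIF{$\mathit{confirmed}$ and a fair coin shows heads}
\STATE \emph{land}: move to $\val(x)$
\ELSE
\STATE $v\leftarrow$ the leading point if there is one; else a uniformly \emph{drawn} candidate if due; else $\val(x)$
\STATE $\sigma\leftarrow\now$ if due; else $\stamp(x)$
\STATE \emph{write} $(v,\sigma)$
\ENDIF
\end{algorithmic}
\end{algorithm}

If only one point is occupied, the robot stays, so $Z$ and the measures are not needed in that case.

\subsection{Properties of Algorithm~\ref{alg:gather}}

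We may assume that exactly $f$ robots are Byzantine. Otherwise we apply the result to every set of $q$ correct robots, and use that any two such sets intersect. We ignore events of probability zero. So the writers of a round move to distinct points outside $Z$, and their triples with each other and with $Z$ carry the prescribed messages.

Let $U$ be the current set of positions of the correct robots. The configuration is \emph{spread} if every point holds fewer than $h-1$ correct robots. Every quorum contains at least $h-1$ correct robots. In a spread configuration it therefore has two distinct positions in $U$.

Below, $Y$ denotes either $U$ or $U\cup\{A\}$ for a fixed point $A$.

\begin{definition}[Settled Robot]
A correct robot at $x$ is \emph{settled with value} $v\ne x$ if no other correct robot is at $x$, and
\begin{itemize}
\item $\rec(x;a,b)$ has value $v$ for all distinct $a,b\in(Y\cup\{v\})\setminus\{x\}$;
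\item $\rec(v;x,a)$ has value $v$ for all $a\in Y\setminus\{x,v\}$.
\end{itemize}
We write $\low(x)$ for the least stamp of a record $\rec(x;a,b)$ with $a,b\in Y$, where $\min\emptyset=\infty$.
\end{definition}

\begin{lem}
\label{lem:read}
Let a robot at $x$ be settled with value $v$. Wherever the Byzantine robots are:
\begin{enumerate}
\item[(a)] if the configuration is spread, or if $v$ is the only heavy point, then $\val(x)=v$;
\item[(b)] no point $b\in(Y\cup\{v\})\setminus\{x\}$ has $\val(b)=x$;
\item[(c)] if the configuration is spread, then $\stamp(x)\ge\low(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The other correct robots form a quorum that vouches for $v$. In a spread configuration, (V1) prevents any quorum from vouching for another point.

(b) A quorum for $b$ has a correct position $a\ne x$. The record $\rec(x;b,a)$ has value $v\neq x$, so by (V2) this quorum does not vouch for $x$.

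(c) Any $q$ robots include at least $h-1$ correct robots not at $x$, and these occupy at least two points.
\end{proof}

\begin{lem}
\label{lem:persist}
Consider a round in which $Y=U$ and no robot lands, or in which $Y=U\cup\{A\}$, $A$ is a candidate and all landings are at $A$.
\begin{enumerate}
\item[(a)] A robot that writes $(v,\sigma)$ becomes settled with value $v$. At its new position $x$, all records $\rec(x;a,b)$ with $a,b\in Y$ have stamp $\sigma$.
\item[(b)] Let a robot at $x$ be settled with value $v=\val(x)$. If it does not move, it remains settled with value $v$, and its new records $\rec(x;a,b)$ with $a,b\in Y$ have stamp $\stamp(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Before the round $Y\cup\{v\}\subseteq Z$, and the only points that enter $Y$ are the new positions of writers. Part (a) is then the definition of $M$.

For (b), no robot lands at $x$, because $x$ is not a candidate. The new records $\rec(v;x,a)$ are blank, so they have value $v$. A new record $\rec(x;a,b)$ is as claimed unless $a$ or $b$ has value $x$. For old points this is excluded by Lemma~\ref{lem:read}(b). The new value of a writer is a candidate or the value of a correct robot, since a leading point is the value of more than $f$ robots. In neither case is it $x$.
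\end{proof}

\begin{definition}[Established Point]
A \emph{holder} of $A$ is a correct robot that is at $A$ or is settled with value $A$. The point $A$ is \emph{established} if it has at least $h$ holders.
\end{definition}

These notions are the same for $Y=U$ and for $Y=U\cup\{A\}$.

\begin{lem}
\label{lem:estab}
Let $A$ be established. Wherever the Byzantine robots are, $A$ is a dominant candidate and every holder has value $A$. At most $2f$ robots have another value, and no other point is heavy or leading.
\end{lem}

\begin{proof}
At most $f$ correct robots are not holders. A point other than $A$ therefore holds at most $f$ correct robots, and at most $2f<h-1$ robots in all. So either $A$ is the only heavy point, or no point is heavy and the configuration is spread. By Lemma~\ref{lem:read}(a), the settled holders have value $A$.

A quorum for $A$ contains more than $f$ correct robots. It thus contains a settled holder, say at $x$, and a correct robot at some $a\ne x$. Since $\rec(A;x,a)$ has value $A$, the quorum can vouch only for $A$. Hence $\val(A)=A$. The other claims follow by counting.
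\end{proof}

Call a point $B$ \emph{void} if every set of $h-1$ correct robots not at $B$ has two positions $a,b$ such that $\rec(B;a,b)$ has value $B$.

\begin{lem}
\label{lem:void}
A void point $B$ has $\val(B)=B$, and it remains void after a round without landings in which $B\in Z$. Moreover, any point that is the value of at least $q$ robots is void.
\end{lem}

\begin{proof}
The first claim follows from (V1). After the round, consider a set of $h-1$ correct robots not at $B$. If it contains no writer, its records are unchanged. If it contains a writer, now at $a$, then $\rec(B;a,b)$ has value $B$ for each of its other positions $b$.

Now let $B$ be the value of $q$ robots, and let $R$ be a set of $h-1\ge f+2$ correct robots not at $B$. Some robot of $R$, say at $z$, has value $B$. So some quorum for $z$ vouches for $B$. This quorum omits only $f+1$ robots, so it contains a robot of $R$, say at $a$. By (V2), $\rec(B;z,a)$ has value $B$.
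\end{proof}

Following~\cite{DIM}, we say that an event can be \emph{forced with $L$ choices} if there is a rule of the following kind. Given the past and the adversary's current move, it prescribes the outcomes of some coins and draws, at most $L$ in total. Almost surely, the event occurs if all outcomes are as prescribed. Each prescribed outcome has conditional probability at least $1/(4n)$, so such an event has probability at least $(4n)^{-L}$. The rule is only a tool of the analysis, and may depend on which robots are correct.

\subsection{From an established point to gathering}

\begin{lem}
\label{lem:closure}
If $A$ is established, then gathering at $A$ can be forced with $n$ choices.
\end{lem}

\begin{proof}
Take $Y=U\cup\{A\}$ and prescribe that every draw returns $A$. By Lemmas~\ref{lem:persist} and~\ref{lem:estab} and induction, all landings are at $A$, holders remain holders, and $A$ remains established. Only robots at $A$ can stay, and every due writer takes the value $A$.

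\emph{Step 1: each robot draws at most once.} Let $\lambda$ be the largest stamp of a record on $Y$ whose value is not $A$, or $0$ if there is none. Then $\lambda<\now$. If $y\in Y$ and $\val(y)\ne A$, then $y$ is not dominant and $\val(y)$ is not heavy. Taking for $Q$ the correct robots in the definition of $\stamp$, we get
\begin{equation}
\label{eq:stale}
y\in Y,\ \val(y)\ne A\quad\Longrightarrow\quad\stamp(y)\le\lambda .
\end{equation}
A writer whose new value is not $A$ keeps its value and its stamp. So every new record on $Y$ with a value other than $A$ has stamp at most $\lambda$. Thus $\lambda$ never increases.

Call a holder \emph{fresh} if it is at $A$, or if it is settled at some $x$ with $\low(x)>\lambda$. A fresh holder has stamp greater than $\lambda$. Indeed, its stamp is $\now$ if it is at $A$ or if $A$ is heavy, and otherwise Lemma~\ref{lem:read}(c) applies. By Lemma~\ref{lem:persist}, fresh holders remain fresh, and every due writer becomes a fresh holder.

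Suppose that a fresh holder of stamp $\tau>\lambda$ is due. At least $h$ correct robots have stamp at least $\tau$. By~\eqref{eq:stale}, all correct robots with such a stamp have value $A$. So $A$ is leading, and the holder does not draw. This proves that at most $n$ choices are prescribed.

\emph{Step 2: eventually $h-1$ holders are fresh.} Suppose not. Then $A$ never holds $h-1$ correct robots, so the configuration is always spread. Let $K\ne\emptyset$ be the set of correct robots that never become fresh holders. Whenever a robot of $K$ is activated, it writes and is not due. After its first activation it is always settled. By Lemmas~\ref{lem:read}(c) and~\ref{lem:persist}, its $\low$ never decreases from then on. This integer is at most $\lambda$, either because the robot is a holder that is not fresh, or by the definition of $\lambda$. So it is eventually constant.

Wait until these integers are all constant and all correct robots outside $K$ are fresh. Consider the next activation of a robot of $K$ with the least $\low$, say $\ell$. Its stamp is $\ell$, since this stamp becomes its new $\low$. Every correct robot has stamp at least $\ell$. So the robot is due, a contradiction.

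\emph{Step 3: all correct robots land.} Once $h-1$ holders are fresh, \eqref{eq:stale} shows that $A$ is always leading, with $\tau=\lambda+1$. Each correct robot is then a holder after its next activation. From then on at least $q$ robots have value $A$, so the robots at $A$ stay forever.

Wait until each correct robot not at $A$ has been activated once more. Among the correct robots that are still not at $A$, take one whose latest write is the earliest, and let $x$ be its position. For any other of them, at $y$, the record $\rec(y;x,A)$ was created by the latest write of that other robot. So it has value $A$ and flag $1$. Hence $\mathit{confirmed}$ holds for the robot at $x$, and it still holds when that robot is next activated. The robot then lands with probability $1/2$. This argument applies again as long as some correct robot is not at $A$, so almost surely they all land.
\end{proof}

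\subsection{Establishing a point from an arbitrary configuration}

In this subsection $Y=U$.

\begin{lem}
\label{lem:clean}
From any configuration, the following event can be forced with $3n$ choices. Either some point becomes established, or from some time on all correct robots are settled and none of them lands.
\end{lem}

\begin{proof}
\emph{Step 1: spreading.} Suppose that a point $A$ holds at least $h-1$ correct robots. If it holds at least $h$, it is established, so suppose that it holds exactly $h-1$. These robots have value $A$, and $h-1>f$, so no robot outside $A$ can stay. Consider the first round in which a correct robot moves. Prescribe that nobody lands in this round and that all draws return $A$.

If $A$ is the only heavy point, then the robots of stamp $\now$ are exactly those of value $A$, because no other point can be dominant. So $A$ is leading. If there is a second heavy point, the two points hold all the robots, since $2(h-1)\ge n$. Then all stamps equal $\now$, every robot is due, and no point is leading.

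In both cases all writers take the value $A$. If one of them was outside $A$, then $A$ is now established. Otherwise the configuration is now spread, since only $f+1<h-1$ correct robots were outside $A$. This step uses at most $2n$ choices.

\emph{Step 2: no landing before a point is established.} Start from a spread configuration. For each correct robot, prescribe that it does not land the first time it does not stay. Until the first landing the configuration remains spread. By Lemmas~\ref{lem:read} and~\ref{lem:persist}, every robot that has written since the start of this step is settled.

Suppose that $\mathit{confirmed}$ holds for such a robot, at $x$ with value $A$. Let $y\notin\{x,A\}$ be the position of a correct robot counted by the predicate. The point $A$ has been in $Z$ ever since the robot at $x$ last wrote. So $\rec(y;x,A)$ was prescribed in that round or in a later one. Its flag is $1$, so the robot now at $y$ was a writer when it was prescribed, and wrote the value $A$. That robot is thus a holder of $A$. At least $h$ of the counted robots are correct, so $A$ is established.

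\emph{Step 3: every robot writes.} Suppose that no point is ever established, so that nobody lands. Let $K$ be the set of correct robots that never write after the start of Step 2, and suppose that $K\neq\emptyset$. A robot of $K$ stays whenever it is activated. By Lemma~\ref{lem:void}, its position becomes void and remains so. Eventually, then, every robot of $K$ has its own position as its value, and every other correct robot is settled.

When a robot of $K$, at $A$, is next activated, at least $h$ correct robots have value $A$. Each of them is at $A$ or is settled with value $A$. So $A$ is established, a contradiction. Hence $K=\emptyset$.
\end{proof}

\begin{lem}
\label{lem:window}
From any configuration, the event that some point becomes established can be forced with $5n$ choices.
\end{lem}

\begin{proof}
Follow the rule of Lemma~\ref{lem:clean} until a point is established or all correct robots have written since the start of its Step 2. In the second case they all remain settled, and nobody lands, until a point is established.

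No point is heavy, as each point holds at most $f+1$ robots. By Lemma~\ref{lem:read}, no correct position is the value of a correct robot. So no correct position is dominant, and every activated robot writes. Wait until each correct robot has written once more. From then on, by Lemmas~\ref{lem:read} and~\ref{lem:persist} and the definition of $\stamp$, the value and the stamp of a correct robot are those that it last wrote.

We divide the rest of the execution into two phases. The second one begins with the first round, if any, in which some point $B$ is leading. We show that within each phase we can make all due writers take one common value and keep it.

\emph{First phase.} Let $A$ be a spare point of the first round with a draw, and prescribe that all draws of this phase return $A$. The point $A$ is void, and it remains in $Z$ as the value of a correct robot. By Lemma~\ref{lem:void}, it remains a candidate.

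\emph{Second phase.} List the correct robots by decreasing stamp, with ties in any order. Call the first $h-1$ of them the \emph{window}. We claim that if a point $C$ is leading, with threshold $\tau$, then at most $f$ robots of the window have a value other than $C$. Otherwise, one of these has stamp below $\tau$, so the window contains all correct robots of stamp at least $\tau$. Then at most $(h-1)-(f+1)+f<h-1$ robots of stamp at least $\tau$ have value $C$, a contradiction.

At the start of the phase, at least $h-1-f\ge f+1$ robots of the window therefore have value $B$. As long as this holds, the claim shows that no other point is leading. Also, $B$ is a candidate. This is clear if $B$ is unoccupied. If $B$ is occupied, necessarily by a Byzantine robot, then a quorum for $B$ omits at most $f$ correct robots. So it contains a robot settled with value $B$ and another correct robot, and it can vouch only for $B$.

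Prescribe that all draws of this phase return $B$. Then a writer either keeps its value and stamp, or takes the value $B$ and keeps its stamp, or takes the value $B$ and goes to the front of the list. None of these reduces the number of robots of value $B$ in the window. So the property holds throughout the phase.

\emph{Counting the draws.} A correct robot with the least stamp is due at its next activation. So there is always a further due write. Suppose that a robot writes as due, and is due again later in the same phase. Then at least $h$ correct robots have a stamp at least as large as its own. They obtained these stamps by due writes in this phase, so they all have the common value, which is thus established. Consequently a point becomes established, and before that each robot draws at most once per phase.
\end{proof}

\begin{thm}
\label{thm:gather}
Let $d\in\{1,2\}$, $f\ge1$ and $n\ge2$. In the rigid ATOM model of Section~\ref{sec:model}, some randomized algorithm solves gathering if and only if $n\ge4f+2$.
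\end{thm}

\begin{proof}
Necessity is Lemma~\ref{lem:lbgather}. Let $n\ge4f+2$ and run Algorithm~\ref{alg:gather}. By Lemmas~\ref{lem:window} and~\ref{lem:closure}, the conditional probability of eventual gathering, given the history up to any round, is at least $(4n)^{-6n}$. By L\'evy's zero-one law, these conditional probabilities converge almost surely to the indicator of gathering. So this indicator is almost surely $1$.
\end{proof}

\begin{note}
\label{note:delta}
Algorithm~\ref{alg:gather} extends to interruptible moves if each robot \emph{knows}, in its current unit, a fixed distance $\delta>0$ that it can always cover. The robot lands only from distance at most $\delta$. When it writes $(v,\sigma)$, it conditions $\mu_{(v,\sigma)}$ on the nonempty open set of points $p$ with $|p-x|<\delta$ and $|p-v|<\max(\delta,|x-v|-\delta/2)$. The proofs are unchanged, except that in Step 3 of Lemma~\ref{lem:closure} we first wait until every holder is within its $\delta$ of $A$.
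\end{note}

\section{Randomized convergence with $3f+1$ robots}
\label{sec:convergence}

Converging robots never have to share a point, so they never lose their messages. In this section $n\ge3f+1$ and $(n,f)\ne(4,1)$, which gives $h\ge3$. Robots use only $f$ and the \emph{set} $Z$ of occupied points.

For $y\in Z$, define a finite set $E(y)$ as follows. A point $v$ belongs to $E(y)$ if one can discard at most $f$ points of $Z\setminus\{y\}$, leaving at least two, so that every triple $(y,a,b)$ with $a,b$ among the remaining points carries a message whose set contains $v$.

A point is \emph{echoed} if it lies in $E(y)$ for at least $f+1$ points $y\in Z$, and \emph{accepted} if it does for at least $2f+1$. Let $E^+(y)$ consist of $E(y)$ and the echoed points. If no point is accepted, add to $E^+(y)$ all points of $Z$ and of the sets $E(z)$, $z\in Z$.

Take one label $s_y$ for each $y\in Z$. Assign the message $(0,E(y))$ to the patterns that begin with $y$, and $(0,E^+(y))$ to those that begin with $s_y$. Apply Lemma~\ref{lem:write} and Note~\ref{note:common}, with $Z$ as the snapshot.

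\begin{algorithm}[ht]
\caption{Byzantine-tolerant convergence, for a robot at $x$}
\label{alg:conv}
\begin{algorithmic}
\STATE \textbf{Actions}:
\IF{$|Z|=1$}
\STATE stay
\ELSIF{there are accepted points, and their centroid $c$ differs from $x$}
\STATE move to a sample of $\mu_{s_x}$ conditioned on $\{p:|p-c|<|x-c|/2\}$
\ELSE
\STATE move to a sample of $\mu_{s_x}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:conv}
Let $d\in\{1,2\}$, $f\ge1$, $n\ge3$ and $(n,f)\ne(4,1)$. In the rigid ATOM model of Section~\ref{sec:model}, some randomized algorithm solves convergence if and only if $n\ge3f+1$. In that case Algorithm~\ref{alg:conv} solves it without multiplicity detection.
\end{thm}

\begin{proof}
Necessity is Lemma~\ref{lem:lbconv}. Run Algorithm~\ref{alg:conv}. If no correct robot ever moves, they are all at one point. Otherwise, from the first move on, there are always two distinct correct positions. So every activated robot moves, and eventually the correct positions are distinct forever.

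Suppose that all triples of correct positions that begin with $x$ carry the same set $V$. Then $E(x)=V$ wherever the Byzantine robots are. Indeed, we may discard the points occupied only by Byzantine robots, and any way of discarding leaves at least $h-1\ge2$ other correct positions. So once each correct robot has moved again, it has a set that every robot reads and copies correctly. This set changes only when its owner moves, and can only grow.

Some point is eventually accepted. Otherwise one correct robot adds its position to its set, and all the others then add that point too, which makes it accepted as $q\ge2f+1$. An accepted point lies in at least $f+1$ correct sets. It is therefore echoed from then on, and eventually lies in all correct sets.

After that time some point is always accepted, so only echoed points are added. These already lie in a correct set. Hence the union of the correct sets is a fixed finite set, and the sets eventually stop changing. Each point then lies in all correct sets or in at most $f$ of them. It is accepted exactly in the first case, whatever the Byzantine robots do.

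The centroid $c$ is therefore eventually constant. Almost surely no later move ends exactly at $c$. So after one more move by each correct robot, every move at least halves the mover's distance to $c$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For semi-synchronous oblivious robots with rigid moves and exact observations, on the line or in the plane, randomization makes Byzantine gathering possible under every fair scheduler. The price is $4f+2$ robots, against $3f+1$ for convergence when $f\ge2$. The gap comes from the obligation to stop: Byzantine robots can freeze a large group at will, and the other robots must then come to it. Three questions remain open:
\begin{enumerate}
\item Our algorithms use infinite precision. What are the thresholds for algorithms that perform finitely many arithmetic operations per cycle, and what is the expected gathering time?
\item Do the thresholds persist when moves can be interrupted after an unknown distance, or in the asynchronous CORDA model?
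\item A triple can only name points of its own plane. Are $4f+2$ robots enough for gathering in dimension three and higher?
\end{enumerate}

\end{document}
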